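# ON NECESSARY CONDITIONS IN THE BOLZA PROBLEM WITH SUBANALYTIC STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the Euler–Lagrange condition in normal form, with an adjoint arc of bounded variation and a finite measure as multiplier, for Lipschitz local minimizers of the Bolza problem under an arbitrary closed subanalytic state constraint, fixed or moving. No constraint qualification is imposed. The integrand need not be subanalytic. It is assumed locally strongly convex in the velocity, and locally Lipschitz together with its gradient in the velocity.

2020 *Mathematics Subject Classification.* 49K15, 49J52, 49N60, 32B20.

*Key words:* Bolza problem, state constraint, constraint qualification, subanalytic set, bounded variation.

## 1. Introduction

The subject of this paper is the problem

$$\text{minimize } J(x(\cdot))=\ell(x(0),x(T))+\int_0^T L(t,x(t),\dot x(t))\,dt\quad\text{s.t. } (t,x(t))\in X\ \ \forall t\in[0,T],$$

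over absolutely continuous $\mathbb R^n$-valued arcs. In it

- $\ell$ is any function with values in $(-\infty,\infty]$, so that end point constraints are included;
- $X$ is a closed subanalytic subset of $\mathbb R\times\mathbb R^n$;
- $L$ is a finite integrand, regular in the velocity and only Lipschitz in the other variables.

Since Rockafellar's work on the convex case [20], a state constraint has been expected to add a measure to the adjoint equation, so that the adjoint arc has bounded variation. Ioffe [9, 10] made this mechanism part of the Bolza problem by adding to $J$ a Lipschitz functional $\varphi$ on the space of continuous arcs. A penalty such as $\varphi(x(\cdot))=K\max_t\operatorname{dist}((t,x(t)),X)$ then produces the measure, provided the penalty is exact.

Exactness, or nondegeneracy of the multipliers, is obtained from a constraint qualification. Such qualifications fail for very simple sets: a union of intersecting surfaces, a cusp, the region between two touching obstacles, a moving channel that pinches to a point. The general necessary conditions can then be satisfied by multipliers that ignore the cost. The question is whether a genuine adjoint arc of bounded variation exists nevertheless.

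We show that it does, for every closed subanalytic $X$, when the integrand is regular in the velocity and the minimizer is Lipschitz. Penalization cannot give this result (Example 2.3). Instead we estimate the variation of the optimal velocity directly, and recover the multiplier afterwards. We assume nothing about the way the minimizer meets the singularities of $X$.

Section 2 contains the statements, examples and a comparison with earlier work. Section 3 prepares the tools from subanalytic geometry and convexity. The estimate for the variation is proved in Section 4, and the necessary conditions in Section 5.

**Notation:**

$|\Delta|$ is the length of an interval $\Delta$, and $k\Delta$ is the concentric interval of length $k|\Delta|$; intervals are closed and nondegenerate;

$\partial$ is the subdifferential of a convex function and $\psi'(x;w)$ its directional derivative;

$\partial_c$, $T_c$, $N_c$ are Clarke's generalized gradient, tangent cone and normal cone;

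$C$, $c$ are positive constants which may change from line to line.

## 2. Statements of main results

We make the following assumptions.

- **(H₁)** $X\subset\mathbb R^{1+n}$ is closed and subanalytic.
- **(H₂)** $L(t,x,y)$ is differentiable in $y$, and both $L$ and $L_y$ are locally Lipschitz on $\mathbb R\times\mathbb R^n\times\mathbb R^n$.
- **(H₃)** On every bounded set, $\langle L_y(t,x,y)-L_y(t,x,y'),y-y'\rangle\ge c|y-y'|^2$ for some $c>0$.

Let $\mathcal V$ be the convex cone of compactly supported Lipschitz vector fields $\xi$ on $\mathbb R^{1+n}$ with $\xi(z)\in T_c(X,z)$ for all $z\in X$. Their forward flows map $X$ into itself [5, Chapter 4]. Set

$$N(X,z)=\{\eta:\ \langle\eta,\xi(z)\rangle\le0\ \ \forall\xi\in\mathcal V\}.$$

Define $N_0(X,z)\subset\mathbb R^n$ in the same way, using only the fields whose time component vanishes identically.

The cone $N(X,z)$ contains $N_c(X,z)$. The two coincide if $T_c(X,z)$ has nonempty interior, because an interior vector remains tangent at all nearby points [21]. In particular $N(X,z)=\{0\}$ in the interior of $X$. At an arbitrary point, $N(X,z)$ is orthogonal to the stratum through $z$ of a local Lipschitz stratification of $X$. Indeed, any vector tangent to that stratum extends to a Lipschitz field whose flow preserves $X$ [17].

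**Theorem 2.1.** *Assume (H₁)–(H₃). Let $\bar x(\cdot)$ be a Lipschitz admissible arc with $J(\bar x(\cdot))<\infty$ which is a local minimum in the $W^{1,1}$-topology. Then $\dot{\bar x}(\cdot)$ and*

$$p(t)=L_y(t,\bar x(t),\dot{\bar x}(t)),\qquad H(t)=\langle p(t),\dot{\bar x}(t)\rangle-L(t,\bar x(t),\dot{\bar x}(t))$$

*coincide almost everywhere with functions of bounded variation on $[0,T]$. There are a measurable $q(\cdot)$ and a finite measure $\nu$ on $(0,T)$, both with values in $\mathbb R^{1+n}$, such that*

$$d(-H,p)=q(t)\,dt+d\nu,\qquad q(t)\in\partial_cL(\cdot,\cdot,\dot{\bar x}(t))(t,\bar x(t))\ \text{ a.e.};\tag{1}$$

$$\frac{d\nu}{d|\nu|}(t)\in N(X,(t,\bar x(t)))\quad|\nu|\text{-a.e.}\tag{2}$$

*If $\ell$ is Lipschitz near $(\bar x(0),\bar x(T))$, then also*

$$(p(0+),-p(T-))\in\partial_c\ell(\bar x(0),\bar x(T))+N_0(X,(0,\bar x(0)))\times N_0(X,(T,\bar x(T))).\tag{3}$$

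*The variations of $\dot{\bar x},p,H$ and the mass of $\nu$ have a bound depending only on $X$, $L$, $T$, a bound for $\|\bar x\|_{W^{1,\infty}}$ and the radius of the ball on which $\bar x(\cdot)$ is minimal.*

The Weierstrass condition holds with this $p(\cdot)$ for all velocities, by (H₃). The first component of (1) is the Erdmann condition.

Theorem 2.1 will be deduced from an estimate in which no integrand appears. Let $X\subset\mathbb R^d$ and $Q,\delta>0$. Call a Lipschitz curve $u:I\to X$ *$(Q,\delta)$-quasi-minimal* if the following holds for every interval $\Delta=[a,b]\subset I$, with $w=(u(b)-u(a))/(b-a)$. Whenever a Lipschitz curve $z:\Delta\to X$ joins $u(a)$ to $u(b)$ and $|\dot z-w|\le\delta$ a.e., we have

$$\int_\Delta|\dot u-w|^2dt\le Q\Big(\int_\Delta|\dot z-w|^2dt+|\Delta|^3\Big).\tag{4}$$

This adapts the quasi-minima of [7]. The subtraction of $w$ on both sides is essential.

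**Theorem 2.2.** *Let $X\subset\mathbb R^d$ be compact and subanalytic, and let $R,Q,\delta>0$. There is a $K$ such that the velocity of every $R$-Lipschitz $(Q,\delta)$-quasi-minimal curve in $X$, defined on an interval of length at most one, coincides a.e. with a function of variation at most $K$.*

**Example 2.3.** Let $X=\mathbb R\times\{(\tau^2,\tau^3):\tau\in\mathbb R\}$ and $L=|y|^2/2$, and fix the end points $(1,-1)$ and $(1,1)$. The minimizer runs through the cusp with constant speed $v$, and $p=\dot{\bar x}$ jumps there by $(2v,0)$. Clarke's normal cone to the curve at the cusp is $\{\eta:\eta_1\le0\}$. So (2) is false with $N_c$ in place of $N$.

Moreover, crossing straight from $(\tau^2,-\tau^3)$ to $(\tau^2,\tau^3)$ saves a length of order $\tau^2$ and violates the constraint by at most $\tau^3$. Hence the distance penalty is not exact for any $K$.

**Example 2.4.** Take $L=|y|^2/2$ and fixed end points, unless stated otherwise.

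(a) If the state is confined to the graph of $\tau^3\sin(1/\tau)$, a $C^1$ curve, a minimizer passing through the origin has a velocity of infinite variation. So (H₁) cannot be replaced by $C^1$ smoothness.

(b) If the constraint is $x_2=0$ and $L=|y|^2/2+a(t)y_2$, then $p_2=a$. So continuity of the data would not suffice in (H₂).

(c) Under the moving constraint $x\ge t^{2/3}$, with $x(0)=0$ and $x(1)=1$, the minimizer is $t^{2/3}$. So the Lipschitz assumption on $\bar x(\cdot)$ cannot be dropped. It holds automatically if $X$ does not move and $L$ is autonomous and superlinear [3].

(d) Every admissible $C^\infty$ arc $\bar x(\cdot)$ is the minimizer for $L=|y|^2/2+\langle\ddot{\bar x}(t),x\rangle$. So a minimizer may meet a singular stratum on a Cantor set, and one cannot argue with finitely many junction times.

For the general theory of state constraints we refer to [9, 16, 23]. These works allow far more general dynamics and integrands than (H₂), (H₃), and Theorem 2.1 does not contain their results or those of [10]. The gain is on the side of the constraint. The known nondegeneracy and normality theorems use pointedness of the normal cone together with controllability or inward pointing conditions [1, 16, 19]. Regularity of geodesics is classical for sets that are convex up to a quadratic error [4]. None of these assumptions holds for a general subanalytic set.

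On the geometric side, Kurdyka and Orro [12] estimated the inner distance of a subanalytic set by chains of cells. We use their idea in Lemma 4.3. Bernig and Lytchak [2] proved that geodesics in such sets have one-sided directions. Lebedeva and Petrunin [14] bounded the total curvature of shortest paths on convex surfaces in $\mathbb R^3$. We know of no earlier multiplier rule in normal form for general subanalytic constraints and non-analytic integrands.

## 3. Preliminaries

### 3.1. Subanalytic sets

"Definable" means globally subanalytic. Compact subanalytic sets are definable. We use the standard facts from [6]: stability under first order definitions, $C^1$ cell decomposition, the uniform bound on the number of components in a definable family, and polynomial growth of definable functions of one variable. We also need two deeper results.

**Proposition 3.1** ([11, 13, 18]). *Every definable set is a finite union of L-regular cells. Such a cell is obtained, in suitable orthonormal coordinates, by successively taking graphs of, or bands bounded by, definable Lipschitz $C^1$ functions. Any two of its points are joined inside it by a curve of length at most a constant times their distance.*

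It has three standard consequences.

- **(a)** A closed definable set in $\mathbb R^d$ is a finite union of definable Lipschitz retracts of $\mathbb R^d$. To retract onto the closure of a cell, truncate the coordinates one after another.
- **(b)** A definable $C^1$ function with bounded gradient on an open set coincides, piecewise, with definable Lipschitz functions defined on the whole space.
- **(c)** A nowhere dense definable set is covered by finitely many graphs of definable Lipschitz functions defined on coordinate hyperplanes.

Here and below "piecewise" refers to a finite definable partition.

Write $x=(x',y)\in\mathbb R^{d-1}\times\mathbb R$. A *monomial with centre* $\theta$ is a function $a(x')|y-\theta(x')|^r$, with $a,\theta$ definable and $r$ rational.

**Proposition 3.2** (preparation theorem, [15, 17]). *For a definable $f$ on $\mathbb R^d$ there is a finite cell decomposition such that on each open cell*

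$$f=a(x')Y^r\,\Omega(\phi),\qquad Y=|y-\theta(x')|>0,$$

$$\phi=\big(c_1(x'),\dots,c_{l-2}(x'),\,c_{l-1}(x')Y^{1/k},\,c_l(x')Y^{-1/k}\big).$$

*Here $a,\theta,c_i$ are definable, $r\in\mathbb Q$, $k\in\mathbb N$, the map $\phi$ is bounded on the cell, and $\Omega$ is analytic and nonzero near the closure of its range.*

It follows that $|\partial_yf|\le C|f|/Y$. Applying this to each coordinate, we find a nonempty closed nowhere dense definable set $Z(f)$, off which $f$ is $C^1$ and

$$|\nabla f(x)|\le C|f(x)|/\operatorname{dist}(x,Z(f)).\tag{5}$$

In particular, $f$ keeps its sign and changes by a bounded factor on the ball of radius $\frac12\operatorname{dist}(x,Z(f))$ around $x$.

### 3.2. Differences of convex functions

Let $\mathcal D_d$ be the space of differences of definable convex Lipschitz functions on $\mathbb R^d$. The next proposition is only a tool for us. Having no published reference, we include a proof.

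**Proposition 3.3.** *Every definable Lipschitz function on $\mathbb R^d$ belongs to $\mathcal D_d$.*

We first list some rules. The second goes back to Hartman [8] and the third to Veselý and Zajíček [22].

**(D₁)** A definable convex Lipschitz function on a convex set extends to such a function on $\mathbb R^d$, by infimal convolution with a multiple of the norm.

**(D₂)** If $\Phi\in\mathcal D_k$ and $f_i\in\mathcal D_d$, then $\Phi(f_1,\dots,f_k)\in\mathcal D_d$. Indeed, if $\Phi$ is convex and $\Lambda$-Lipschitz and $f_i=f_i^+-f_i^-$ with $f_i^\pm$ convex, then $\Phi(f)+\Lambda\sum(f_i^++f_i^-)$ is convex.

**(D₃)** A definable Lipschitz $f$ which at each point equals one of $f_1,\dots,f_k\in\mathcal D_d$ belongs to $\mathcal D_d$. Indeed, on any line $f$ locally coincides with one of the functions $g=\max(f_i,f_j)$ or $g=\min(f_i,f_j)$, where $i=j$ is allowed. Choose $\psi$ with all $\psi\pm g$ convex. Then $\psi\pm f$ are convex.

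For a definable $P$, let $\mathcal D(P)$ consist of the functions on $P$ which coincide piecewise with elements of $\mathcal D_d$. For a positive $s\in\mathcal D(P)$ put

$$\mathcal A(s)=\{m:\ m\text{ is bounded on }P,\ sm\in\mathcal D(P)\}.$$

**(D₄)** Let $m_1,\dots,m_k\in\mathcal A(s)$, and let $\Phi$ coincide piecewise with elements of $\mathcal D_k$ on the range of $m=(m_1,\dots,m_k)$. Then $\Phi(m)\in\mathcal A(s)$. This follows from (D₁) and (D₂): for convex Lipschitz $\Phi$, the function $s\Phi(v/s)$ is convex and Lipschitz on the cone $|v|\le Cs$.

In particular, $\mathcal A(s)$ is an algebra, stable under functions analytic near the closure of the range. Also, if $\rho\in\mathcal D(P)$ and $s\le C\rho$, then $s/\rho\in\mathcal A(\rho)\subset\mathcal A(s)$.

Define the *wall* of a monomial $aY^r$ with centre $\theta$ to be the union of the closure of the graph of $\theta$ and the cylinders over $Z(a)$, $Z(\theta)$ and all $Z(\partial_i\theta)$. Functions are extended by zero where they are not defined. The wall is nowhere dense.

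**Lemma 3.4.** *Let $d\ge2$, and suppose Proposition 3.3 holds in dimension $d-1$. Let $\chi(x')$ be definable and Lipschitz, and put $s=|y-\chi(x')|$. Let $P$ be a definable set on which a monomial $aY^r$, with wall $W$, is bounded and $0<s\le C\operatorname{dist}(x,W)$. Then $aY^r$ and $s/Y$ belong to $\mathcal A(s)$.*

*Proof.* We may subdivide $P$ freely, and assume $a>0$ on it. "Near $x'$" will mean on the ball of radius $cs(x)$ around $x'$, with $c$ independent of $x\in P$.

1\. *Let $b(x')$ be definable. If for each $x\in P$ it is bounded by $C$ and $C/s(x)$-Lipschitz near $x'$, then $b\in\mathcal A(s)$.*

We may assume $b$ is not constant. Let $\rho(x')$ be the supremum of the $t>0$ such that $|b|\le C$ and $b$ is $C/t$-Lipschitz on the open $t$-ball around $x'$. Put $\rho(x')=0$ if there is no such $t$. Then $\rho$ is definable and $1$-Lipschitz, and $\rho b$ is Lipschitz. Both are therefore in $\mathcal D_{d-1}$. As $\rho\ge cs$ on $P$, we get $b\in\mathcal A(\rho)\subset\mathcal A(s)$. This argument applies to any positive $s\in\mathcal D(P)$.

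2\. *Let $\gamma(x')\ge0$ be definable. If for each $x\in P$ we have $\gamma\ge cs(x)$ near $x'$, and $\log\gamma$ is $C/s(x)$-Lipschitz there, then $(s/\gamma)^q\in\mathcal A(s)$ for rational $q>0$.*

The function $\rho(x')=\inf_{z'}(\gamma(z')+|x'-z'|)$ is Lipschitz, and $cs\le\rho\le\gamma$ on $P$. By Step 1, $(\rho/\gamma)^q\in\mathcal A(s)$. Since $|v|^{1+q}$ is convex, (D₄) gives $s(s/\rho)^q=\rho(s/\rho)^{1+q}\in\mathcal D(P)$. The claim follows on taking the product.

3\. We have $Y\ge cs$ on $P$. Near $x'$, each $\partial_i\theta$ keeps its sign and order of magnitude, while $\theta$ does not take the value $y$. Moving along the $i$-th axis, we conclude that $|\nabla\theta|\le CY(x)/s(x)$ near $x'$.

Consider first the part of $P$ where $Y\ge2s$. There $\gamma=|\chi-\theta|$ is comparable with $Y(x)$ near $x'$ and satisfies the conditions of Step 2. So $s/\gamma\in\mathcal A(s)$. By (5) and Step 1, also $a\gamma^r\in\mathcal A(s)$. Since $Y/\gamma=1\pm s/\gamma$ lies in $[2/3,2]$, both assertions follow from (D₄).

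4\. On the part where $Y<2s$, the gradient of $\theta$ is bounded. By (b) and the induction hypothesis, $Y\in\mathcal D(P)$. Hence all rational powers of $Y/s$ lie in $\mathcal A(s)$. It remains to treat the bounded function $m=as^r$.

If $r=0$, use Step 1. If $r>0$, use Step 2 with $\gamma=|a|^{-1/r}$.

If $r<0$, replace $m$ by a root of it, so that $r=-q$ with $0<q<1$. Put

$$\rho=\operatorname{dist}(x',Z(a)),\qquad v=s/\rho,\qquad b=(|a|\rho^{-q})^{1/2}.$$

Then $v\in\mathcal A(\rho)$ and $b^2=mv^q\le C_1v^q$ on $P$. By (5) and Step 1, applied with $\rho$ in place of $s$, we have $b\in\mathcal A(\rho)$. Moreover

$$sm=\rho\,\Phi(v,b),\qquad\Phi(v,b)=\min(C_1v,\ v^{1-q}b^2).$$

The function $\Phi$ is Lipschitz on bounded rectangles in $\{v>0\}$. The second derivative of $v^{1-q}b^2$ in a direction $(v\alpha,\zeta)$ is

$$v^{1-q}\big(-q(1-q)b^2\alpha^2+4(1-q)b\alpha\zeta+2\zeta^2\big)\le C\zeta^2 .$$

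So $\Phi-Cb^2$ is concave on such a rectangle, and (D₁), (D₄) give $sm\in\mathcal D(P)$. □

*Proof of Proposition 3.3.* For $d=1$ the function $f$ is piecewise convex or concave, and (D₁), (D₃) apply.

Let $d\ge2$. With each coordinate in turn in the role of $y$, prepare $\partial_yf$. For each centre $\theta$ of this preparation, prepare also

$$m_\theta=\frac{f(x',y)-f(x',\theta(x'))}{|y-\theta(x')|}.$$

All these functions are bounded. So all the monomials that occur, including the components of $\phi$, are bounded on their cells. Let $W$ be the union of their walls and of the boundaries of the open cells. Cover $W$ by Lipschitz graphs as in (c).

Split the complement of these graphs into finitely many definable sets $P$ with two properties. First, the same graph, say $y=\chi(x')$, is nearest to all points of $P$. Second, $P$ lies in one cell of each preparation relative to this coordinate $y$. On $P$ we have $0<s=|y-\chi(x')|\le C\operatorname{dist}(x,W)$. By Lemma 3.4 and (D₄), $m_\theta\in\mathcal A(s)$.

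Write $\partial_yf=aY^r\Omega(\phi)$ on $P$ and fix a large $M$. We construct $F\in\mathcal D(P)$ with $\partial_y(f-F)=0$ off a nowhere dense set. Where $Y\le Ms$, take $F=Ym_\theta=s(s/Y)^{-1}m_\theta$. Where $Y>Ms$, integrate the formula for $\partial_yf$ from $\chi(x')$ to $y$. This gives

$$F=(y-\chi)\,aY^r\,\tilde\Omega\Big(\phi,\frac{\chi-y}{y-\theta}\Big),$$

$$\tilde\Omega(\phi,v)=\int_0^1(1+\tau v)^r\,\Omega\big(\phi_1,\dots,\phi_{l-2},\phi_{l-1}(1+\tau v)^{1/k},\phi_l(1+\tau v)^{-1/k}\big)\,d\tau .$$

For large $M$, the function $\tilde\Omega$ is analytic near the closure of the range of its arguments. The last argument is $\pm s/Y$. So $F\in\mathcal D(P)$, by Lemma 3.4 and (D₄).

Thus, up to a nowhere dense set, $\mathbb R^d$ is a finite union of open cells on which $f=F+f_0(x')$, with $F\in\mathcal D_d$ and $f_0$ of class $C^1$. The gradient of $f_0$ is bounded, because $f-F$ is Lipschitz. By (b) and induction, $f_0$ is piecewise in $\mathcal D_{d-1}$. By continuity, $f$ equals at every point one of finitely many elements of $\mathcal D_d$. Apply (D₃). □

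Combining the proposition with (a), we obtain the description of the constraint that we need.

**Corollary 3.5.** *A compact subanalytic $X\subset\mathbb R^d$ is a union of closed sets $X_1,\dots,X_N$ with Lipschitz retractions $\pi_i:\mathbb R^d\to X_i$, for which there is a definable convex Lipschitz $\psi$ with the following property. The functions $\psi\pm f$ are convex whenever $f$ is a coordinate of some $\pi_i$ or the distance to a nonempty set $X_i\cap X_j$.*

### 3.3. Second differences

Let $\psi$ be definable, convex and $\Lambda$-Lipschitz. For $A,r>0$ put

$$S(x,w,A;r)=\frac1{Ar}\sup_{|\omega-w|\le A}\big(\psi(x)+\psi(x+r\omega)-2\psi(x+r\omega/2)\big).$$

**Proposition 3.6.** *Suppose that $r_0^{-1}(\psi(x+r_0w)-\psi(x))-\psi'(x;w)\le C_0A$. Then for every $\alpha>0$*

$$\sum_{j\ge0}\ \sup\{S(x,w,A;r)^\alpha:\ 2^{-j-1}r_0\le r\le2^{-j}r_0\}\le C,$$

*where $C$ depends only on $\psi$, $C_0$ and $\alpha$.*

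*Proof.* The functions $\psi_r(\omega)=(\psi(x+r\omega)-\psi(x))/r$ are $\Lambda$-Lipschitz and nondecreasing in $r$. We have $S=A^{-1}\sup(\psi_r-\psi_{r/2})$, the supremum being over the ball $|\omega-w|\le A$. On this ball their total increase for $0<r\le r_0$ is at most $C_1A$, where $C_1=C_0+2\Lambda$. In particular $S\le C_1$.

Fix $\lambda>0$ and a $\lambda A/(4\Lambda)$-net in the ball, of cardinality depending only on $\lambda$, $\Lambda$ and $d$. If $S>\lambda$ at $r$, then $\psi_r-\psi_{r/2}>\lambda A/2$ at some point of the net. A given point can serve at most $2C_1/\lambda$ radii of a dyadic sequence.

Hence, if $S>\lambda$ on $[r',r'']\subset(0,r_0]$, the ratio $r''/r'$ has a bound independent of the admissible $x,w,A,r_0$. The best such bound is a definable function of $\lambda$, so it is at most $\lambda^{-k}$ for some $k$ and all small $\lambda$.

The set $\{r\le r_0:S>\lambda\}$ has a uniformly bounded number of components. So for small $\lambda$ it meets at most $C\log(1/\lambda)$ of the dyadic intervals. Summing over $\lambda=2^{-i}$ gives the result. □

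## 4. Proof of Theorem 2.2

### 4.1. Comparison with chords

Fix $X_i,\pi_i,\psi$ as in Corollary 3.5, and let $\Lambda$ be a Lipschitz constant of $\psi$. Let $u:I\to X$ be a curve as in the theorem. In this section constants depend only on $X,R,Q,\delta$. Quasi-minimality is preserved by reversal of time, so each one-sided statement has a mirror version.

Lift the curve to the graph of $\psi$ by setting $h=\psi\circ u$ and $U=(u,h)$. The *chord* of a function over an interval is its affine interpolant at the end points. For $\Delta\subset I$ put

$$D(\Delta)=\operatorname{ess\,osc}_\Delta\dot U+|\Delta|,\qquad\beta(\Delta)=|\Delta|^{-1}\max_\Delta|U-\text{chord of }U|+|\Delta| .$$

Any two mean velocities of $U$ over subintervals of $\Delta$ differ by at most $D(\Delta)$. The same is true of the values of $\dot U$ at points of differentiability in $\Delta$. Also $\beta(\Delta')\le2(|\Delta|/|\Delta'|)\beta(\Delta)$ for $\Delta'\subset\Delta$.

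For a segment $c(t)=x+(t-a)\omega$, $t\in[a,b]$, and $f=\psi\circ c$, set

$$\kappa=f'(b-)-f'(a+),\qquad\sigma=(b-a)^{-1}\max(\text{chord of }f-f).$$

By convexity,

$$0\le\sigma\le\kappa\le\langle g_b-g_a,\omega\rangle\quad\text{for all }g_a\in\partial\psi(c(a)),\ g_b\in\partial\psi(c(b)),\tag{6}$$

and $(b-a)\sigma\le f(a)+f(b)-2f(\frac{a+b}2)$. We write $\kappa(a,b)$ and $\sigma(a,b)$ when $c$ is the chord of $u$ over $[a,b]$.

**Lemma 4.1.** *If both ends of the segment lie in $X_i$, then $z=\pi_i\circ c$ satisfies*

$$|\dot z-\omega|\le\sqrt d\,\kappa\ \text{ a.e.},\qquad\int_a^b|\dot z-\omega|^2dt\le d\,\kappa\sigma(b-a).$$

*Proof.* A coordinate $\phi$ of $z-c$ vanishes at $a$ and $b$, and $f\pm\phi$ are convex. So $\dot\phi$ has mean zero and variation at most $\kappa$, and $|\phi|\le\sigma(b-a)$. Integrate $\dot\phi^2$ by parts. □

For every $t$ choose $g(t)\in\partial\psi(u(t))$ and an index $i(t)$ with $u(t)\in X_{i(t)}$. For $\varepsilon>0$, fix a partition of the ball $|g|\le\Lambda$ into finitely many sets of diameter at most $\varepsilon$. The *$\varepsilon$-colour* of $t$ is the pair formed by $i(t)$ and the set containing $g(t)$.

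Put $\varepsilon_1=\delta/(\sqrt dR)$. Suppose $a<b$ have the same $\varepsilon$-colour for some $\varepsilon\le\varepsilon_1$. By (6), the retracted chord is an admissible competitor in (4). So $u$ stays within $C(b-a)(\sqrt{\kappa\sigma}+b-a)$ of its chord. The deviation of $h$ from its chord is at most $\Lambda$ times this quantity plus $\sigma(b-a)$. Hence

$$\beta([a,b])\le C\big(\sqrt{\kappa(a,b)\sigma(a,b)}+b-a\big).\tag{7}$$

Finally, let $(w,m)$ be the mean velocity of $U$ over $\Delta=[a,b]$. Then

$$|\langle g(t),w\rangle-m|\le CD(\Delta)\quad(a<t<b),\qquad\kappa(a,b)\le CD(\Delta).\tag{8}$$

The first inequality follows from $h(t')-h(t)\ge\langle g(t),u(t')-u(t)\rangle$, with $t'$ on either side of $t$. For the second, note that $\psi(u(a)+\tau w)-h(a)=\tau(m+O(D(\Delta)))$ for small $\tau>0$, and argue likewise at $b$.

### 4.2. Analysis

The plan is to bound the oscillation of the velocity by the deviation from chords (Steps 1–4). We then sum these oscillations by induction on the number of colours (Steps 5 and 6).

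**1. An estimate at a point.** Fix a point of $I$, shift it to $0$, and let $[0,r_0]\subset I$. Put $r_j=2^{-j}r_0$.

For each $j$ choose $a_j=r_i$, with $i\ge j$, of the same $\varepsilon_1$-colour as $r_j$. Take the last such index $i$ if there is one, and any $i\ge2j$ otherwise. The ratios $\theta_j=a_j/r_j$ satisfy

$$\sum_j\theta_j^\alpha\le C_\alpha\quad\text{for every }\alpha>0,\tag{9}$$

since each colour contributes at most a geometric series.

**Lemma 4.2.** *Let $W=(w,m)$ and $A>0$. Suppose that for some $j$*

$$|U(t)-U(0)-tW|\le A\sqrt{r_jt}\quad(0\le t\le r_j),$$

*and that $\kappa(a_j,r_j)\le CA$ if $\theta_j\le1/2$. Then*

$$\beta([0,r_j])\le CA\big(S(u(0),w,A;r_j)^{1/2}+\theta_j^{1/4}\big)+Cr_j .$$

*Proof.* Drop the index $j$, and write $S$ for $S(u(0),w,A;r)$. If $\theta>1/2$, the claim follows from $\beta([0,r])\le2A+r$.

Otherwise let $\omega=(u(r)-u(0))/r$, so that $|\omega-w|\le A$. On $[a,r]$, the chord of $u$ over $[a,r]$ lies within $2A\sqrt\theta\,r$ of the ray $u(0)+t\omega$. Along this ray, $\psi$ deviates from its chord over $[0,r]$ by at most $ArS$. The same bound then holds over $[a,r]$. Hence $\sigma(a,r)\le CA(S+\sqrt\theta)$, and (7) gives the required bound for $\beta([a,r])$.

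On $[0,a]$ the curve $U$ is within $2A\sqrt\theta\,r$ of its chord over $[0,r]$. So the bound passes to $\beta([0,r])$. □

**2. An interior estimate.**

**Lemma 4.3.** *If $3\Delta\subset I$, then $D(\Delta)\le C\beta(3\Delta)$.*

*Proof.* Put $\gamma=\beta(3\Delta)$. Let $W=(w,m)$ be the mean velocity of $U$ over $3\Delta$, and $c(\cdot)$ the chord of $u$ over $3\Delta$.

Suppose $x$ is within $C\gamma|\Delta|$ of $c(t)$ for some $t\in2\Delta$. Then $\psi(x)$ is within $C\gamma|\Delta|$ of the chord of $h$ at $t$. The subgradient inequality from $x$ to the two ends of $c$ gives

$$|\langle g,w\rangle-m|\le C\gamma\quad\text{for all }g\in\partial\psi(x).\tag{10}$$

All points at which we use (10) below lie in such a tube around $c(2\Delta)$. By (6) and (10), a segment with velocity $\omega$ and ends in the tube has

$$\kappa\le C(\gamma+|\omega-w|).\tag{11}$$

Fix a point of $\Delta$, shift it to $0$, and take $r_0=|\Delta|/4$. Put

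$$y(t)=u(t)-u(0)-tw,\qquad\rho(r)=\gamma r+\max_{[0,r]}|y| .$$

Then $\rho(r)\le7\gamma|\Delta|$ for $r\le r_0$. We claim that

$$\int_0^r|\dot y|^2dt\le C\rho(r)^2/r\qquad(0<r\le r_0).\tag{12}$$

There are times $0=s_0\le\dots\le s_k=r$, with $k\le N$, and indices $i_1,\dots,i_k$, such that $u(s_{l-1})$ and $u(s_l)$ both lie in $X_{i_l}$. To find them, let $s_l$ be the last visit to $X_{i_l}$ in $[0,r]$. If $s_l<r$, choose for $X_{i_{l+1}}$ a set containing $u(s_l)$ and some later point.

For $0<l<k$, the point $x=u(s_l)$ belongs to $Z=X_{i_l}\cap X_{i_{l+1}}$. The function $\psi-\operatorname{dist}(\cdot,Z)$ is convex. So for $|\tau|\le r$, by (10),

$$\operatorname{dist}(x+\tau w,Z)\le\psi(x+\tau w)+\psi(x-\tau w)-2\psi(x)\le C\gamma r.$$

Take $\tau=lr/k-s_l$. We obtain $x_l\in Z$ within $C\rho(r)$ of $u(0)+(lr/k)w$. Put $x_0=u(0)$ and $x_k=u(r)$.

The polygon passing through $x_l$ at the time $lr/k$ has velocity within $C\rho(r)/r$ of $w$. Retract its $l$-th side to $X_{i_l}$. By (11) and Lemma 4.1, we get a curve $z$ in $X$ from $u(0)$ to $u(r)$ with $|\dot z-w|\le C\rho(r)/r$.

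The mean velocity of $u$ over $[0,r]$ is within $\rho(r)/r$ of $w$, and $r\le\gamma\le\rho(r)/r$. So if $\rho(r)/r$ is below a fixed constant, $z$ is admissible in (4), and (12) follows. Otherwise (12) follows from $|\dot y|\le2R$. This proves the claim.

From (12) and (10) we get

$$\rho(t)\le C\rho(r)\sqrt{t/r}\quad(t\le r\le r_0),\qquad|h(t)-h(0)-tm|\le C\rho(t).\tag{13}$$

Therefore Lemma 4.2 applies with $A=A_j=C_2\rho(r_j)/r_j$, for a suitable $C_2\ge1$. Its hypothesis on $\kappa$ follows from (11).

For $t\le r_j/2$ we have $|y(t)|\le\frac12|y(r_j)|+r_j\beta([0,r_j])$. Also $r_j\le2^{-j}A_j$. With $S_j=S(u(0),w,A_j;r_j)$, this gives

$$A_{j+1}\le A_j\big(1+C(S_j^{1/2}+\theta_j^{1/4}+2^{-j})\big).\tag{14}$$

We estimate $S_j$ in two ways. Let $k\ge0$ be such that $2^k\gamma\le A_j<2^{k+1}\gamma$. First,

$$S_j\le2S(u(0),w,2^{k+1}\gamma;r_j).$$

Second, for $|\omega-w|\le A_j$ and $0\le t\le r_j$, (10) gives

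$$\psi(u(0)+t\omega)=\psi(u(0)+t(\omega-w))+tm+O(\gamma t).$$

Hence $S_j\le S(u(0),0,1;A_jr_j)+C2^{-k}$. Together, the two estimates yield

$$S_j^{1/2}\le S(u(0),0,1;A_jr_j)^{1/2}+C2^{-k/4}S(u(0),w,2^{k+1}\gamma;r_j)^{1/4}.$$

By (13), each dyadic interval contains at most $C$ of the numbers $A_jr_j$. So Proposition 3.6, with $w=0$, bounds the sum of the first terms. For each fixed $k$ it also bounds the sum over $j$ of the second terms by $C2^{-k/4}$; here its hypothesis follows from (10). Thus $\sum_jS_j^{1/2}\le C$.

Now (9) and (14) give $A_j\le CA_0\le C\gamma$ for all $j$. If $U$ is differentiable at the chosen point, (13) shows that $|\dot U(0)-W|\le C\gamma$. □

**3. Summation up to the end points.** For $\Delta=[a,b]$ put $\lambda_k=\frac12(0.9)^k|\Delta|$, $k\ge0$. Let $\mathcal W(\Delta)$ be the family of intervals of length $\lambda_k/4$ centred at $a+\lambda_k$ and at $b-\lambda_k$.

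Their interiors cover $(a,b)$. Each $E\in\mathcal W(\Delta)$ satisfies $3E\subset(a,b)$, and $t-a$ varies on $E$ by a factor less than two. Because the intervals overlap, for any $\Delta'\subset\Delta$ the number $D(\Delta')$ is at most the sum of $D(E)$ over the $E$ that meet $\Delta'$.

**Lemma 4.4.** *For every $\Delta\subset I$,*

$$\sum_{E\in\mathcal W(\Delta)}D(E)^{1/2}\le CD(\Delta)^{1/2},\qquad\text{and hence}\qquad\sum_{E\in\mathcal W(\Delta)}D(E)\le CD(\Delta).$$

*Proof.* Shift $a$ to $0$. Take $r_0=|\Delta|$ and $A=D(\Delta)$, and let $W$ be the mean velocity over $\Delta$. By (8), the hypotheses of Lemma 4.2 hold for all $j$, and so does the hypothesis of Proposition 3.6. Together with (9) and $r_j\le2^{-j}A$, they give

$$\sum_j\beta([0,r_j])^{1/2}\le CA^{1/2}.$$

For an $E$ centred at $\lambda_k$, take the smallest $r_j$ with $3E\subset[0,r_j]$. Then $r_j\le C|E|$, and each $j$ occurs at most $C$ times. By Lemma 4.3, $D(E)\le C\beta([0,r_j])$. The other half of the family is treated symmetrically. □

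**4. Subdivision.**

**Lemma 4.5.** *For each $\eta\in(0,1)$ there is an $M$ such that any $\Delta\subset I$ can be divided into at most $M$ intervals $\Delta'$ with $D(\Delta')\le\eta D(\Delta)$.*

*Proof.* Let $\Delta=[a,b]$ and $t_0=a$. While $t_k<b$, let $t_{k+1}$ be the largest $t\le b$ with $D([t_k,t])\le\eta D(\Delta)$. By Lemma 4.4, $D([t_k,t])\to0$ as $t\downarrow t_k$, so $t_{k+1}>t_k$. Any two of the points $t_0,t_2,t_4,\dots$ bound an interval with $D>\eta D(\Delta)$.

Suppose there are $2\cdot4^q$ such points. Repeatedly divide their convex hull into four equal parts and keep a most populated part. This gives sets $\Sigma_0\supset\dots\supset\Sigma_q$, each with at least two points, such that $\operatorname{diam}\Sigma_{k+1}\le\frac14\operatorname{diam}\Sigma_k$.

Fix $\tau\in\Sigma_q$, and choose $\tau_k\in\Sigma_k$ with $|\tau_k-\tau|\ge\frac12\operatorname{diam}\Sigma_k$. Then $|\tau_{k+1}-\tau|\le\frac12|\tau_k-\tau|$. At least half of the $\tau_k$ lie on one side of $\tau$, say on the right.

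Pair these points consecutively. We obtain at least $q/4-1$ intervals with $D>\eta D(\Delta)$, no two of which meet the same element of $\mathcal W([\tau,b])$. By Lemma 4.4, $(q/4-1)\eta\le C$. So $q$ is bounded. □

**5. Recurrence.** Let $\varepsilon\le\varepsilon_1$; its value will be fixed in the next lemma. "Colour" now means $\varepsilon$-colour.

Fix an interval $I_0\subset I$. Call a subinterval *full* if its interior contains every colour that occurs in the interior of $I_0$. Let $G$ be the closed convex hull of $\{g(t):t\in\operatorname{int}I_0\}$, and let $\bar g$ be the centroid of $G$ in its affine hull. By Minkowski's inclusion $\bar g-d^{-1}(G-\bar g)\subset G$, every affine function $\lambda$ which is nonnegative on $G$ satisfies

$$\lambda\le(d+1)\lambda(\bar g)\quad\text{on }G.\tag{15}$$

For an interval $P$ on which $U$ has mean velocity $(w_P,m_P)$, put $\Theta(P)=m_P-\langle\bar g,w_P\rangle$.

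**Lemma 4.6.** *There are $\varepsilon,c,C>0$, independent of $I_0$, with the following property. Let $P_-,P_+$ be full, let $3P_-$ and $3P_+$ lie in $I_0$ without overlapping, with $P_-$ on the left, and let $B$ be the convex hull of $3P_-\cup3P_+$. Then*

$$cD(B)\le\Theta(P_+)-\Theta(P_-)+C\big(D(3P_-)+D(3P_+)+|B|\big).$$

*Proof.* The constants in this proof do not depend on $\varepsilon$. Put $A=D(B)$ and $e=D(3P_-)+D(3P_+)$. Let $(w_\pm,m_\pm)$ be the mean velocities over $P_\pm$, and write $w_{ab}$ for the mean velocity of $u$ over $[a,b]$. The affine function

$$\lambda(g)=m_+-m_--\langle g,w_+-w_-\rangle$$

satisfies $\lambda(\bar g)=\Theta(P_+)-\Theta(P_-)$.

Given $t\in\operatorname{int}I_0$, choose $a\in\operatorname{int}P_-$ and $b\in\operatorname{int}P_+$ of the same colour as $t$. By (8), and since $|w_{ab}-w_\pm|\le A$,

$$\begin{aligned}\langle g(b)-g(a),w_{ab}\rangle&=m_+-m_-+\langle g(b),w_{ab}-w_+\rangle-\langle g(a),w_{ab}-w_-\rangle+O(e)\\&=\lambda(g(t))+O(e+\varepsilon A).\end{aligned}\tag{16}$$

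The left-hand side is nonnegative by (6). So $\lambda\ge-C(e+\varepsilon A)$ on $G$. By (15), it follows that

$$\lambda\le(d+1)\lambda(\bar g)+C(e+\varepsilon A)\quad\text{on }G.$$

Let $B_0$ be the interval between $P_-$ and $P_+$. For $t\in B_0$, (6) gives

$$\kappa(a,t)+\kappa(t,b)\le\langle g(t)-g(a),w_{at}\rangle+\langle g(b)-g(t),w_{tb}\rangle\le\langle g(b)-g(a),w_{ab}\rangle+2\varepsilon A.$$

Put $\mu=(d+1)\lambda(\bar g)+C_3(e+\varepsilon A)+|B|$. If $C_3$ is large enough, then $\mu\ge e+|B|$, and by (16) both $\kappa(a,t)$ and $\kappa(t,b)$ are at most $\mu$. Now (7) gives

$$\beta([a,t])+\beta([t,b])\le C\mu.\tag{17}$$

Take $E\in\mathcal W(B_0)$ centred in the left half of $B_0$. If $E\subset3P_-$, then $D(E)\le e\le\mu$. Otherwise $|P_-|\le C|E|$. In that case let $t$ be the right end of $3E$. The interval $[a,t]$ contains $3E$ and has length at most $C|E|$. So (17) and Lemma 4.3 give $D(E)\le C\mu$. The right half is treated symmetrically.

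By Lemma 4.4,

$$A\le e+\sum_{E\in\mathcal W(B_0)}D(E)\le\mu+C\mu^{1/2}\sum_{E\in\mathcal W(B_0)}D(E)^{1/2}\le\mu+C\mu^{1/2}A^{1/2}.$$

Thus $A\le C\mu$. It remains to choose $\varepsilon$ so small that the term $CC_3\varepsilon A$ is at most $A/2$. □

**6. Induction on the number of colours.** Fix $\varepsilon,c,C$ as in Lemma 4.6, and choose $\eta<\min(1,c/(4C))$.

Let $V(\Delta)$ be the supremum of $\sum|\dot U(t_i)-\dot U(t_{i-1})|$ over finite increasing sequences of points of differentiability in $\operatorname{int}\Delta$. We show that for each $k$ there is a $K_k$ such that

$$V(I_0)\le K_kD(I_0)\quad\text{whenever at most }k\text{ colours occur in }\operatorname{int}I_0.\tag{18}$$

For $k=0$ there is nothing to prove. Assume (18) for $k-1$, and let $I_0$ have at most $k$ colours. Call $\Delta\subset I_0$ *rich* if it contains $3P$ for some full interval $P$ with $D(3P)\le\eta D(\Delta)$.

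Suppose $\Delta$ is not rich, and divide it as in Lemma 4.5. For each part $\Delta'$, no $E\in\mathcal W(\Delta')$ is full. So the induction hypothesis applies to every such $E$. By Lemma 4.4,

$$V(\Delta')\le\sum_EV(E)\le CK_{k-1}D(\Delta').$$

Each division point adds at most $2D(\Delta)$. Thus $V(\Delta)\le K'D(\Delta)$, where $K'=M(CK_{k-1}+2)$.

Now take points of differentiability $t_0<\dots<t_q$ in $\operatorname{int}I_0$. Group the steps $[t_{i-1},t_i]$, from left to right, into intervals $\Delta_1,\dots,\Delta_r$, closing each group as soon as it is rich. All groups except possibly the last are rich. Removing the last step from a group leaves a point or an interval that is not rich. Writing $d_l=D(\Delta_l)$, we get

$$\sum_i|\dot U(t_i)-\dot U(t_{i-1})|\le(K'+3)\sum_ld_l .\tag{19}$$

For $l<r$, let $P_l$ be a full interval with $3P_l\subset\Delta_l$ and $D(3P_l)\le\eta d_l$. For $2\le l\le r-2$, apply Lemma 4.6 to $P_{l-1}$ and $P_{l+1}$. The corresponding interval $B$ contains $\Delta_l$. Therefore

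$$cd_l\le\Theta(P_{l+1})-\Theta(P_{l-1})+\frac c4(d_{l-1}+d_{l+1})+C(|\Delta_{l-1}|+|\Delta_l|+|\Delta_{l+1}|).$$

Sum over $l$. The terms with $\Theta$ telescope to at most $2(1+\Lambda)D(I_0)$. The lengths add up to at most $3|I_0|$. Each of $d_1,d_{r-1},d_r$ is at most $D(I_0)$. After absorbing the middle terms we obtain $\sum_ld_l\le CD(I_0)$. With (19), this proves (18).

The number of colours and $D(I)$ are bounded by constants. So $V(I)\le K$, and Theorem 2.2 is proved. □

## 5. Proof of Theorem 2.1

### 5.1. Bounded variation

Put $\bar u(t)=(t,\bar x(t))$. Let $X'$ be the intersection of $X$ with a closed ball that contains $\bar u([0,T])$ and depends only on $T$ and the bound for $\bar x(\cdot)$. This set is compact and subanalytic. We check that $\bar u$ is $(Q,1/2)$-quasi-minimal in $X'$ on all sufficiently short intervals.

Let $\Delta=[a,b]$, and let $w=(1,v)$ be the mean velocity of $\bar u$ over $\Delta$. Let $z=(\tau,\zeta)$ be a competitor with $|\dot z-w|\le1/2$. Then $\tau$ is a bi-Lipschitz map of $\Delta$ onto itself. The arc $x=\zeta\circ\tau^{-1}$ satisfies the state constraint and agrees with $\bar x$ at $a$ and $b$. Since

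$$\dot x\circ\tau-v=(\dot\zeta-v\dot\tau)/\dot\tau,$$

the velocity $\dot x$ is bounded by a fixed constant, and

$$\int_\Delta|\dot x-v|^2dt\le C\int_\Delta|\dot z-w|^2dt.\tag{20}$$

Extend $x$ by $\bar x$ outside $\Delta$. Then $\|x-\bar x\|_{W^{1,1}}\le C|\Delta|$. So $J(\bar x)\le J(x)$ if $|\Delta|$ is small enough.

Put $f(y)=L(a,\bar x(a),y)$. By (H₂),

$$L(t,x,\dot x)-L(t,\bar x,\dot{\bar x})\le f(\dot x)-f(\dot{\bar x})+C|\Delta|\,|\dot x-\dot{\bar x}|+C\max_\Delta|x-\bar x|$$

on $\Delta$. Consequently

$$\int_\Delta f(\dot{\bar x})\,dt\le\int_\Delta f(\dot x)\,dt+C|\Delta|\int_\Delta|\dot x-\dot{\bar x}|\,dt.$$

Both velocities have mean $v$, so we may subtract from $f$ its tangent affine function at $v$. By (H₂) and (H₃) we then get

$$c\int_\Delta|\dot{\bar x}-v|^2dt\le C\int_\Delta|\dot x-v|^2dt+C|\Delta|\int_\Delta\big(|\dot x-v|+|\dot{\bar x}-v|\big)\,dt.$$

Young's inequality and (20) give (4).

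Cover $[0,T]$ by finitely many overlapping short intervals and apply Theorem 2.2 to each. It follows that $\dot{\bar x}$ has bounded variation, with a bound of the stated kind. By (H₂), the same is true of $p$ and $H$.

### 5.2. The multiplier

For $v_0>0$ put $\hat L(u,(v_0,v))=v_0L(u,v/v_0)$. The gradient of $\hat L$ in the velocity is locally Lipschitz. At $(\bar u,\dot{\bar u})$ it equals $\hat p=(-H,p)$.

Consider the convex cone $\mathcal Z$ of finite sums

$$z(t)=\sum_i\alpha_i(t)\,\xi_i(\bar u(t)),$$

where $\xi_i\in\mathcal V$, and the $\alpha_i\ge0$ are Lipschitz and vanish at $0$ and $T$. If $\ell$ is Lipschitz near $(\bar x(0),\bar x(T))$, we also allow arbitrary end values of $\alpha_i$ whenever $\xi_i$ has zero time component. If it is not, the terms with $\ell$ and $\zeta$ below are to be omitted.

Let $u_s(t)$ be the image of $\bar u(t)$ under the time-$s$ flow of the field $\sum_i\alpha_i(t)\xi_i\in\mathcal V$. Then $u_s(t)\in X$. Gronwall's inequality gives

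$$|u_s-\bar u-sz|\le Cs^2,\qquad|\dot u_s-\dot{\bar u}|\le Cs.$$

Hence $(\dot u_s-\dot{\bar u})/s\to\dot z$ weakly* in $L^\infty$ as $s\downarrow0$.

For small $s>0$, the curve $u_s$ parametrizes the graph of an admissible arc $x_s$ on $[0,T]$. We have $x_s\to\bar x$ in $W^{1,1}$, because $\dot{\bar x}$ is bounded and has a representative continuous almost everywhere. The integral part of $J(x_s)$ equals $\int\hat L(u_s,\dot u_s)\,dt$, and

$$\hat L(u_s,\dot u_s)-\hat L(\bar u,\dot{\bar u})=\langle\hat p,\dot u_s-\dot{\bar u}\rangle+L(u_s,\dot{\bar x})-L(\bar u,\dot{\bar x})+O(s^2).$$

Divide the inequality $J(x_s)-J(\bar x)\ge0$ by $s$ and use Fatou's lemma. We obtain

$$\max_{\zeta,q}\Big\{\langle\zeta_0,z'(0)\rangle+\langle\zeta_T,z'(T)\rangle+\int_0^T\big(\langle\hat p,\dot z\rangle+\langle q,z\rangle\big)dt\Big\}\ge0.$$

Here $z'$ is the spatial part of $z$. The maximum is over $\zeta=(\zeta_0,\zeta_T)\in\partial_c\ell(\bar x(0),\bar x(T))$ and over the measurable selections $q$ of the generalized gradient in (1).

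The set of such pairs $(\zeta,q)$ is convex and weakly compact, and the expression in braces is linear in $z$ and affine in $(\zeta,q)$. By the minimax theorem, a single pair makes it nonnegative for all $z\in\mathcal Z$.

Define $\nu$ on $(0,T)$ by $d\nu=d\hat p-q\,dt$. This is a finite measure by Section 5.1. It satisfies (1) and the stated bound. Integration by parts gives

$$\langle p(0+)-\zeta_0,z'(0)\rangle+\langle-p(T-)-\zeta_T,z'(T)\rangle+\int_{(0,T)}\langle z,d\nu\rangle\le0\qquad\forall z\in\mathcal Z.$$

Take $z=\alpha\,\xi(\bar u)$ with $\alpha$ supported in $(0,T)$. Then $\langle\xi(\bar u),d\nu/d|\nu|\rangle\le0$ holds $|\nu|$-a.e. for each $\xi\in\mathcal V$. The set $\{\xi\circ\bar u:\xi\in\mathcal V\}$ is separable in the uniform norm, so (2) follows.

Finally, if $\ell$ is Lipschitz, take $\xi$ with zero time component and $\alpha(t)=\max(0,1-kt)$. Letting $k\to\infty$, we get $p(0+)-\zeta_0\in N_0(X,\bar u(0))$. The same argument at $T$ completes the proof of (3), and of the theorem. □
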